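# A Note on Exposure Tails and the Minimax Limits of Double Robustness in the Logistic Partially Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2020) estimates the log odds ratio $\beta_0$ of a logistic partially linear model at rate $n^{-1/2}$ from two nuisance fits, one for the baseline log odds and one for the mean exposure among controls. That note suggests that its sparsity condition $s=o(\sqrt n/\log p)$ can be relaxed. We show that the answer depends on the tail of the exposure.

Suppose that the baseline log odds are bounded, that $|\beta_0|\le b$, and that the law of the exposure given the covariates is within constant factors of a fixed law $G$ with finite positive variance. Suppose also that the control mean is given with error at most $1/\log n$. For every such $G$ we find the minimax rate up to constants, both for a sparse linear baseline (with a regular bounded design and $s\le p^{1/3}$) and for a black-box baseline. Even when the control mean is known exactly, root-$n$ estimation beyond $s\asymp\sqrt n/\log p$ is possible if and only if $\int a^2e^{b|a|}dG<\infty$. For a standard exponential or Laplace $G$ and $b>1$, the rate passes through four regimes as $s$ grows and ends at $n^{-1/(b+1)}\log n$. For bounded $G$ and a constant control mean, we also find the exact local minimax variance beyond that sparsity threshold, at laws with irrelevant covariates.

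## 1 Introduction

Suppose we observe $n$ independent copies of a binary outcome $Y$, a real exposure $A$ and covariates $X$ that satisfy
$$
P(Y=1\mid A,X)=\operatorname{expit}\{\beta_0A+r_0(X)\}.\tag{1}
$$
Call observations with $Y=1$ cases and the others controls, and put $m_0(x)=E(A\mid Y=0,X=x)$. Tan (2019) observed that
$$
\{Ye^{-\beta_0A-r(X)}-(1-Y)\}\{A-m(X)\}\tag{2}
$$
has mean zero if $r=r_0$ or $m=m_0$. Earlier doubly robust estimators (Chen, 2007; Tchetgen Tchetgen et al., 2010) model the whole conditional law of $A$ among controls. Liu (2020) extended (2) to nuisance models of sparsity $s=o(\sqrt n/\log p)$ and to machine learning fits with error $o_p(n^{-1/4})$, and proposed cross-fitting as a way to weaken the sparsity condition.

For bounded nuisances, the variance of (2) is finite only if $E(A^2e^{-\beta_0A})<\infty$. Liu (2020) leaves such regularity conditions implicit, and the extended version (Liu, Zhang and Zhou, 2021) takes $A$ to be bounded. The condition fails for a standard exponential exposure once $\beta_0\le-1$, and for a Student $t$ exposure whenever $\beta_0\ne0$. One might expect this to be a defect of one equation, since the Fisher information for $\beta_0$ stays positive. We show that it limits every estimator that has only the mean $m_0$ to work with, and we compute the loss.

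Three lines of work are closest to ours.

- Without an exposure model, the rate for one coefficient of a sparse regression is $n^{-1/2}+s\log p/n$ (Cai and Guo, 2017; Cai, Guo and Ma, 2023). For treatment effects, a second nuisance model is known to relax the resulting threshold (Smucler et al., 2019; Bradic et al., 2019; Liu, Wang and Wang, 2023).
- Structure-agnostic lower bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025) give $n^{-1/2}$ plus second-order terms in the nuisance errors. Jin, Mackey and Syrgkanis (2025) study the role of the treatment noise under the identity link.
- Weak overlap slows the estimation of average treatment effects and motivates trimming (Khan and Tamer, 2010; Dorn, 2025). There the efficiency bound is itself infinite. Here overlap is strict and the efficiency bound is finite.

To our knowledge, none of these works gives a minimax rate for (1) with a known control mean and an unbounded exposure.

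In the high dimensional setting, Theorem 1 gives this rate for an arbitrary reference law $G$, under the conditions of Section 2. As an example, let $G$ be standard exponential or Laplace, let $|\beta_0|\le b$ with $b>1$, and let $m_0$ be known. With $k=s\log p$, the rate is as follows.

| Sparsity | Minimax rate |
|---|---|
| $k\le\sqrt n$ | $n^{-1/2}$ |
| $\sqrt n\le k\le n^{(b+1)/(b+2)}$ | $n^{-1/2}(k/\sqrt n)^{1-1/b}\log(ek/\sqrt n)$ |
| $n^{(b+1)/(b+2)}\le k\le n$ | $n^{-1/2}k^{(b-1)/(2b+2)}\log n$ |
| $k\ge n$ | $n^{-1/(b+1)}\log n$ |

For $b<1$ the rate is $n^{-1/2}$ throughout. In the machine learning setting, Theorem 2 gives the rate when pilots for $r_0$ and $m_0$ are supplied. For bounded exposures, Theorem 3 gives an example in which crossing the threshold $k\asymp\sqrt n$ raises the optimal variance while leaving the rate unchanged.

The mechanism is as follows. If $\beta_0<0$, large exposures contribute to $m_0$, but cases are almost never seen at those exposures. A confounder can therefore shift the bulk of the exposure law and restore its mean in the far tail, where the outcome cannot reveal the compensation.

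## 2 Some preliminary constructions

Fix $b>0$, $L\ge10$ and a law $G$ on $\mathbb R$ with finite positive variance. Let $\mathcal P$ consist of the laws that satisfy (1) and
$$
|\beta_0|\le b,\qquad |r_0(X)|\le L,\qquad L^{-1}\le \frac{dP(A\in\cdot\mid X)}{dG}\le L .
$$
Sparse models also satisfy the following condition, in which we always take $2\le s\le p^{1/3}$.

**(S)** $X\in\mathbb R^p$ has first coordinate $1$, and $r_0(x)=x^\top\gamma_0$ with $\|\gamma_0\|_0\le s$. Moreover $\|X\|_\infty\le L$, and $E(u^\top X)^2\ge1/L$ and $E(u^\top X)^4\le L$ for all unit vectors $u$.

The minimax error of a class $\mathcal C$ is
$$
\mathcal R(\mathcal C)=\inf\Big\{R:\ \inf_{\hat\beta}\sup_{P\in\mathcal C}P(|\hat\beta-\beta_0|>R)\le1/4\Big\}.
$$
Throughout, $n$ is large, and the constants $c,C$ and those implicit in $\asymp$ depend only on $(G,b,L)$. The symbol $O_p$ denotes a bound that holds uniformly over the class with any prescribed probability; its constants, including tuning constants, may depend on that probability. For functions, $\|\cdot\|$ is the $L_2(P)$ norm. On $\mathcal P$ we have $|m_0|\le C$, so pilots for $r_0$ and $m_0$ can be clipped and taken to be bounded.

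Put $w(a)=1+|a|$ and $v(t)=\int_{|a|<t}w^2e^{b|a|}dG$. All our rates are expressed through
$$
\rho(\varepsilon,\zeta)=\frac1{\sqrt n}+\inf_{0\le t_1\le t_2<\infty}\left[\sqrt{\frac{v(t_1)}n}+\varepsilon\zeta\Big(\int_{t_1\le|a|<t_2}w^2dG\Big)^{1/2}+\varepsilon\int_{|a|\ge t_2}w\,dG\right].\tag{3}
$$

### 2.1 Hiding a sparse confounder

The first lemma combines the correlated random perturbations of Robins et al. (2009) with a random support, as in Cai and Guo (2017). Let $Q$ be the uniform law on $\{1\}\times\{\pm1\}^{p-1}$.

**Lemma 1.** *For each sufficiently small $\sigma>0$ there is $\theta=\theta(\sigma,s)\in[\sigma/3,1]$ with the following property. Let $|\beta|\le b$, let $F$ be a measure such that $(1+e^{\beta a})F(da)$ has $G$-density in $[0.9,1.1]$, and let $|f|\le0.1$. Write $\mu$ for the mean of the normalized $F$, and put*
$$
\bar P(y,da)\propto e^{y\beta a}\{1+y\theta f(a)\}F(da),\qquad h=\sigma^2+\int f^2dG .
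$$
*Then there are laws $P_S\in\mathcal P$ that satisfy (S), have $\beta_0=\beta$, and obey*
$$
\|r_0\|\le C\sigma,\qquad |m_0(X)-\mu|\le C\Big|\int(a-\mu)f\,dF\Big|,\qquad \chi^2(P_S,\bar P\otimes Q)\le Ch .
$$
*If $nh\le c\,s\log p$, the average of the laws $P_S^n$ has $\chi^2$ divergence at most $Cnh/(s\log p)$ from $(\bar P\otimes Q)^n$.*

*Proof.* Put $s'=s-1$. For $S\subset\{2,\dots,p\}$ of size $s'$, let $U=s'^{-1/2}\sum_{j\in S}x_j$. Let $Q_S$ be $Q$ conditioned on $|\sigma U|\le0.1$, an event of probability at least $1-100\sigma^2$. Define
$$
r_S=\sigma U-\log E_{Q_S}e^{\sigma U},\qquad \theta=E_{Q_S}\{e^{r_S}\operatorname{sgn}U\}=\frac{E_{Q_S}\sinh(\sigma|U|)}{E_{Q_S}\cosh(\sigma U)} .
$$
Since $E_QU^2=1$ and $E_QU^4\le3$, we have $E_{Q_S}|U|\ge3^{-1/2}-10\sigma$. Hence $\theta\ge\sigma/3$. Set
$$
P_S(y,da,dx)\propto e^{y\{\beta a+r_S(x)\}}\{1+f(a)\operatorname{sgn}U\}F(da)\,Q_S(dx).\tag{4}
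$$
This law satisfies (1) with $r_0=r_S$, and its $(Y,A)$-marginal is $\bar P$.

Because $|r_S|\le0.2$, the density of $(A,X)$ with respect to $G\otimes Q_S$ varies by a factor of less than $3$. So $P_S\in\mathcal P$. For unit $u$ we have $E_Q(u^\top X)^4\le3$ and $E_Q\{(u^\top X)^2;|\sigma U|\le0.1\}\ge1-10\sqrt3\sigma$, which gives (S). The control law at $x$ is proportional to $(1+f\operatorname{sgn}U)F$, which gives the bound on $m_0$.

The likelihood ratio of $P_S$ to $\bar P\otimes Q$ is
$$
\Lambda_S=\frac{dQ_S}{dQ}\,e^{yr_S}\,\frac{1+f\operatorname{sgn}U}{1+y\theta f}.
$$
For fixed $(y,a)$ it has $Q$-mean $1$ and variance at most $C\{\sigma^2+f(a)^2\}$. It is symmetric in the coordinates in $S$, so its Walsh coefficients $c_l$ depend only on the degree $l$. If $|S\cap S'|=j$, then
$$
\operatorname{Cov}_Q(\Lambda_S,\Lambda_{S'})=\sum_{l\ge1}c_l^2\binom jl\le\frac j{s'}\sum_{l\ge1}c_l^2\binom{s'}l=\frac j{s'}\operatorname{Var}_Q\Lambda_S .
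$$
Thus $E\Lambda_S\Lambda_{S'}\le1+Chj/s'$.

For independent uniform $S$ and $S'$, the moment generating function of $j$ is at most that of a $\mathrm{Binomial}(s',s'/(p-1))$ variable (Hoeffding, 1963, Theorem 4). The mixture therefore satisfies
$$
1+\chi^2\le\exp\Big\{\frac{s'^2}{p-1}(p^x-1)\Big\},\qquad x=\frac{Cnh}{s'\log p}.
$$
For $x\le1/4$, convexity gives $p^x-1\le4xp^{1/4}$. Since $s\le p^{1/3}$, the exponent is at most $8x$. ∎

### 2.2 The lower bound

**Proposition 1.** *Let $n^{-1/2}\le\varepsilon\le\zeta\le1$, $n\zeta^2\le s\log p$ and $0\le\delta\le1/\log n$. For a suitable constant $\mu$, the laws in $\mathcal P$ that satisfy (S), $\|r_0\|\le\varepsilon$ and $|m_0(X)-\mu|\le\delta$ have minimax error at least*
$$
c\{\rho(\varepsilon,\zeta)+\varepsilon\min(\zeta,\delta)\}.
$$

*Proof.* **Step 1: a dual form of (3).** This step is a bias–variance duality in the spirit of Donoho (1994). Put $\nu=1/(\varepsilon\sqrt n)\le1$ and
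$$
D=\sup\Big\{\int w\eta\,dG:\ 0\le\eta\le1,\ \int\eta^2dG\le\zeta^2,\ \int\eta^2e^{-b|a|}dG\le\nu^2\Big\}.
$$
We claim that
$$
\rho(\varepsilon,\zeta)\le n^{-1/2}+5\varepsilon D.\tag{5}
$$
Let $\varphi=D(\nu^{-2}e^{-b|a|}+\zeta^{-2})$ and $\eta_*=\min(1,w/\varphi)$. Let $x^2$ be the larger of $\zeta^{-2}\int\eta_*^2dG$ and $\nu^{-2}\int\eta_*^2e^{-b|a|}dG$. Then
$$
\int w\eta_*\,dG\ge\int\varphi\eta_*^2\,dG\ge Dx^2.
$$
If $x>1$, then $\eta_*/x$ is feasible, so the left side is at most $Dx$, a contradiction. Hence $\eta_*$ is feasible.

The set $\{\eta_*=1\}$ has the form $\{|a|\ge t_2\}$, and $\int_{|a|\ge t_2}w\,dG\le D$. Elsewhere $w=\varphi\eta_*$. Choose $t_1\le t_2$ so that the first summand of $\varphi$ is the larger on $|a|<t_1$ and the second is the larger on $t_1\le|a|<t_2$. Then
$$
v(t_1)\le4D^2/\nu^2,\qquad \int_{t_1\le|a|<t_2}w^2dG\le4D^2/\zeta^2,
$$
and (5) follows.

Put $T=1+(2/b)\log(1/\nu)$. By Cauchy–Schwarz, splitting at $|a|=T/2$ for the second bound,
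$$
D\le C\zeta,\qquad D\le Ce^{bT/4}\nu+C/T\le C/T.\tag{6}
$$

**Step 2: the two hypotheses.** Under $P_0$, let $A\sim G$, $P_0(Y=1\mid A)=\operatorname{expit}(-bA)$, and $X\sim Q$ independently. Its control measure is $F_0=\operatorname{expit}(ba)G$. Let $\mu$ be the corresponding mean.

Assume for now that $D\ge K\nu$ for a large constant $K$. Take a feasible $\eta$ with $\int w\eta\,dG\ge D/2$. Fix $a_0$ that exceeds $1+2|\mu|$ both for $G$ and for its reflection. The region $|a|<a_0$ contributes at most $C\nu\le D/4$ to the integral. After replacing $A$ by $-A$ if necessary, we may therefore assume that $\eta$ vanishes on $a<a_0$ and that $\int w\eta\,dG\ge D/8$. On the support of $\eta$ we have $a-\mu\ge w/2$.

For a small constant $\tau$, put
$$
\sigma=\tau\varepsilon,\qquad \Delta=\tau^2\varepsilon D,\qquad \beta=-b+\Delta,\qquad \ell(a)=\max\{-T,\min(a,T)\}.
$$
By (6), $\Delta T\le C\tau^2\varepsilon$ and $\Delta\le b/4$. Consequently
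$$
\{e^{\Delta(|a|-T)_+}-1\}^je^{-b|a|}\le C\Delta^j\nu^2,\qquad j=1,2.\tag{7}
$$
With $\theta$ from Lemma 1, define $F$ and $f$ by
$$
F=e^{\Delta(-a-T)_+}\{1+z\operatorname{sgn}(a-\mu)\}F_0,\qquad 1+\theta f=e^{-\Delta\ell}(1+\kappa\eta).
$$
Choose $z$ to solve the linear equation $\int(a-\mu)dF=0$. By (7), $|z|\le C\Delta\nu$. Then choose
$$
\kappa=-\frac{\int(a-\mu)(e^{-\Delta\ell}-1)\,dF}{\int(a-\mu)e^{-\Delta\ell}\eta\,dF},
$$
so that $\int(a-\mu)f\,dF=0$. The numerator is $O(\Delta)$ because $F\le2G$. The denominator is at least $cD$ because $F\ge G/4$ on $a\ge0$. Hence $|\kappa|\le C\tau^2\varepsilon$.

**Step 3: the hypotheses cannot be distinguished.** We have $|f|\le C\tau(D|\ell|+\eta)$. By (6), this gives $|f|\le C\tau$ and $\int f^2dG\le C\tau^2\zeta^2$. The $G$-density of $(1+e^{\beta a})F$ is
$$
\{1+z\operatorname{sgn}(a-\mu)\}\big\{\operatorname{expit}(ba)e^{\Delta(-a-T)_+}+\operatorname{expit}(-ba)e^{\Delta\ell+\Delta(a-T)_+}\big\},
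$$
which is $1+O(\tau^2)$ by (7). Lemma 1 therefore applies with $h\le C\tau^2\zeta^2$. The laws $P_S$ lie in the required class and have $m_0\equiv\mu$ exactly.

The density of $\bar P\otimes Q$ with respect to $P_0$ is proportional to
$$
R(y,a)=\{1+z\operatorname{sgn}(a-\mu)\}\times\begin{cases}e^{\Delta(-a-T)_+},&y=0,\\ e^{\Delta(a-T)_+}(1+\kappa\eta),&y=1.\end{cases}
$$
The second factor differs from $1$ only where $P_0(Y=y\mid A=a)\le e^{-b|a|}$. Thus
$$
E_{P_0}(R-1)^2\le C(z^2+\Delta^2\nu^2+\kappa^2\nu^2)\le C\tau^4/n .
$$
Together with Lemma 1, this puts $P_0^n$ within total variation $C\tau$ of the average of the $P_S^n$. Their slopes differ by $\Delta$, so Le Cam's testing bound gives minimax error at least $\Delta/2=c\,\varepsilon D$.

**Step 4: the other terms.** Repeat the construction with $\eta=0$, $\kappa=0$ and $D$ replaced by $D'=\min(\zeta,\delta)$. The bounds $D'\le C\zeta$ and $D'\le C/T$ hold because $T\le C\log n$. The only change is that now
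$$
|m_0-\mu|\le C\Big|\int(a-\mu)f\,dF\Big|\le C\tau D'\le\delta.
$$
This gives the lower bound $c\,\varepsilon D'$.

Finally, compare $P_0$ with the law that has slope $-b+\tau/\sqrt n$, $r_0=0$, independent $X\sim Q$, and exposure law proportional to $\{1+z\operatorname{sgn}(a-\mu)\}G$. Some $z=O(\tau/\sqrt n)$ keeps the control mean at $\mu$, and the Kullback–Leibler divergence is $O(\tau^2/n)$. This gives the lower bound $c/\sqrt n$, which also covers the case $D<K\nu$. The three bounds and (5) prove the proposition. ∎

### 2.3 A trimmed estimating equation

Fix $t_0$ such that $G$ has at least two support points in $(-t_0,t_0)$, and put $I=1\{|A|<t_0\}$. Restricting (3) to $t_1\ge t_0$ changes it by at most a constant factor. We use thresholds that nearly attain this restricted infimum.

Split the sample in half. The first half provides pilots, and $\mathbb P_n$ averages over the second. Given bounded $\tilde\beta,\tilde r,\tilde m$, define
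$$
\Psi_n(\beta)=\mathbb P_n\Big[1\{|A|<t_1\}(A-\tilde m)\big\{Ye^{-\beta(A-\tilde m)-\tilde\beta\tilde m-\tilde r}-(1-Y)\big\}\Big].
$$
Centering the exponent makes this version of (2) monotone in $\beta$. Also put
$$
d=r_0-\tilde r+(\beta_0-\tilde\beta)\tilde m,\qquad M=(1-Y)(A-\tilde m)1\{t_1\le|A|<t_2\},\qquad \omega^2=\int_{t_1\le|a|<t_2}w^2dG .
$$
Note that $E(M^2\mid X)\le C\omega^2$.

**Lemma 2.** *Condition on pilots with $\|\tilde r-r_0\|+|\tilde\beta-\beta_0|\le C\varepsilon$ and $\|\tilde m-m_0\|\le\delta$. For any statistic $B$, let $\hat\beta$ minimize $|\Psi_n(\beta)+B|$ over $[-b,b]$. Then*
$$
\hat\beta-\beta_0=O_p\Big(|B-E\{M(e^d-1)\}|+\sqrt{v(t_1)/n}+\varepsilon\int_{|a|\ge t_2}w\,dG+\varepsilon\delta\Big).
$$
*In particular, $B=0$ attains $O_p\{\rho(\varepsilon,1)+\varepsilon\delta\}$.*

*Proof.* On $[-b,b]$ we have $-\Psi_n'\ge c\,\mathbb P_n\{IY(A-\tilde m)^2\}$, which exceeds a positive constant with probability tending to one. On that event, $|\hat\beta-\beta_0|\le C|\Psi_n(\beta_0)+B|$.

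Model (1) gives
$$
E(Ye^{-\beta_0A-r_0}\mid A,X)=E(1-Y\mid A,X),\qquad E(Ye^{-2\beta_0A}\mid A,X)\le Ce^{b|A|}.
$$
Hence $\operatorname{Var}\Psi_n(\beta_0)\le Cv(t_1)/n$, and
$$
E\Psi_n(\beta_0)=E\{(1-Y)(e^d-1)(m_0-\tilde m)\}-E\{(1-Y)(e^d-1)(A-\tilde m);\,|A|\ge t_1\}.
$$
Since $\|e^d-1\|\le C\varepsilon$, the first term is $O(\varepsilon\delta)$. The second expectation is $E\{M(e^d-1)\}+O(\varepsilon\int_{|a|\ge t_2}w\,dG)$. The last claim follows from $|E\{M(e^d-1)\}|\le C\varepsilon\omega$. ∎

## 3 Main results

### 3.1 High dimensional sparse modeling

For a given function $\tilde m$, let $\mathcal S(\tilde m)$ be the laws in $\mathcal P$ that satisfy (S) and $\|\tilde m-m_0\|\le\delta$. One may think of $\tilde m$ as a fit of the exposure model on a separate fold.

**Theorem 1.** *Let $2\le s\le p^{1/3}$, $0\le\delta\le1/\log n$ and $\varepsilon^2=\min(1,s\log p/n)$. Then*
$$
\sup_{\tilde m}\mathcal R\{\mathcal S(\tilde m)\}\asymp\rho(\varepsilon,\varepsilon)+\varepsilon\min(\varepsilon,\delta).
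$$

*Proof.* The lower bound is Proposition 1 with $\zeta=\varepsilon$. If $\varepsilon$ exceeds a small constant, the upper bound follows from Lemma 2 with $\tilde r=\tilde\beta=B=0$. Assume from now on that $\varepsilon$ is small. The plan is to estimate the trimming bias from the controls with $t_1\le|A|<t_2$, who need no exponential weights.

Put $\lambda=\sqrt{\log p/n}$. By symmetrization, averages of i.i.d. vectors $W\in\mathbb R^{p+1}$ satisfy
$$
E\|\mathbb P_nW-EW\|_\infty\le C\lambda\,(E\|W\|_\infty^2)^{1/2}.\tag{8}
$$

**Step 1: the pilot.** We follow the convexity argument of van de Geer (2008). Let $Z=(A,X^\top)^\top$ and $\vartheta_0=(\beta_0,\gamma_0^\top)^\top$. On the first half, let $\tilde\vartheta=(\tilde\beta,\tilde\gamma^\top)^\top$ minimize the average of $I\{\log(1+e^{Z^\top\vartheta})-YZ^\top\vartheta\}$ plus $K\lambda\|\vartheta\|_1$, where $K$ is a large constant.

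The population loss is minimized at $\vartheta_0$ and has Hessian $H(\vartheta)=E\{I\operatorname{expit}'(Z^\top\vartheta)ZZ^\top\}$. Condition (S) and the choice of $t_0$ give $H(\vartheta_0)\succeq c$. The fourth moment bound makes $H$ Lipschitz in operator norm. So $H\succeq c$ on a fixed ball around $\vartheta_0$, and the excess loss at $\vartheta_0+u$ satisfies $\mathcal E(u)\ge c\min(\|u\|_2^2,\|u\|_2)$.

Put $R_1=C_1Ks\lambda$ with $C_1$ large. By symmetrization and contraction, with probability at least $1-C/K$ the empirical and population excess losses differ by at most $K\lambda R_1/4$ on $\|u\|_1\le R_1$. Let $u$ be $\tilde\vartheta-\vartheta_0$, shrunk to $\ell_1$ norm $R_1$ if it is longer. Convexity gives
$$
\mathcal E(u)+K\lambda\|u\|_1\le\tfrac14K\lambda R_1+2K\lambda\sqrt{s+1}\,\|u\|_2\le\tfrac14K\lambda R_1+\tfrac12\mathcal E(u)+CK^2s\lambda^2,
$$
where the last step uses that $K\varepsilon$ is small. Hence $\|u\|_1\le R_1/2$, so no shrinking occurred. Writing $u=\vartheta_0-\tilde\vartheta$ from now on, we obtain
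$$
\|u\|_1\le CKs\lambda,\qquad\|u\|_2\le CK\sqrt s\,\lambda.\tag{9}
$$

**Step 2: linear functionals of $u$.** This step is residual balancing (Javanmard and Montanari, 2014; Athey et al., 2018; Guo et al., 2021). Suppose $\|\xi\|_2\le C\omega$, and that the first half yields $\hat\xi$ with $\|\hat\xi-\xi\|_\infty=O_p(\omega\lambda)$. On the second half, choose weights $q_i$ to minimize the convex function
$$
(\mathbb P_nq^2)^{1/2}+\lambda^{-1}\big\|\mathbb P_n\{qI\operatorname{expit}'(Z^\top\tilde\vartheta)Z\}-\hat\xi\big\|_\infty,
$$
and put $B=\mathbb P_n[qI\{Y-\operatorname{expit}(Z^\top\tilde\vartheta)\}]$. By (8), the candidate $q_i=I_iZ_i^\top H(\tilde\vartheta)^{-1}\xi$ shows that the minimum is $O_p(\omega)$.

Expand $B$ into a noise term, a linear term and a Taylor remainder.

- The weights do not use the outcomes of the second half, so the noise term is $O_p(\omega/\sqrt n)$.
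- The linear term differs from $\xi^\top u$ by $O_p(\omega\lambda)\|u\|_1=O_p(\omega\varepsilon^2)$.
- The remainder is at most $(\mathbb P_nq^2)^{1/2}\{\mathbb P_nI(Z^\top u)^4\}^{1/2}=O_p(\omega\varepsilon^2)$.

Therefore
$$
B=\xi^\top u+O_p\{\omega(n^{-1/2}+\varepsilon^2)\}.\tag{10}
$$

**Step 3: the estimator.** If $\delta>\varepsilon$, apply Step 2 with $\xi=\hat\xi$ equal to the first unit vector $e_1$ and with $\omega$ replaced by $1$. Then $\tilde\beta+B$ has error $O_p(n^{-1/2}+\varepsilon^2)$, which suffices.

If $\delta\le\varepsilon$, let $\tilde r$ be $X^\top\tilde\gamma$ clipped to $[-L-1,L+1]$. Clipping changes it by at most $\{X^\top(\tilde\gamma-\gamma_0)\}^2$. Put $\tilde Z=(\tilde m(X),X^\top)^\top$ and $\xi=E(M\tilde Z)$. Then $E|e^d-1-u^\top\tilde Z|=O_p(\varepsilon^2)$. Since $E(|M|\mid X)\le C\omega$,
$$
E\{M(e^d-1)\}=\xi^\top u+O_p(\omega\varepsilon^2).
$$
Cauchy–Schwarz gives $\|\xi\|_2\le C\omega$. By (8), the first-half average $\hat\xi$ of $M\tilde Z$ has the accuracy that Step 2 needs. Use the resulting $B$ in Lemma 2. By (10) and $\omega\le C$, the error is $O_p\{\rho(\varepsilon,\varepsilon)+\varepsilon\delta\}$. ∎

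The next result evaluates the rate.

**Proposition 2.** *Let $n^{-1/2}\le\varepsilon\le\zeta\le1$.*

*(a) Along a sequence, $\rho(\varepsilon,\zeta)=O(n^{-1/2})$ if and only if $\int a^2e^{b|a|}dG<\infty$ or $\varepsilon\zeta=O(n^{-1/2})$.*

*(b) Let $G$ have a density comparable to $e^{-|a|}$ on $\mathbb R$ or on $[0,\infty)$, and put*
$$
x=\max\Big[0,\min\Big\{\frac{\log(n\varepsilon^2\zeta^2)}b,\frac{\log(n\varepsilon^2)}{b+1}\Big\}\Big].
$$
*Then $\sqrt n\,\rho(\varepsilon,\zeta)$ is of order $1$ if $b<1$, of order $(1+x)^{3/2}$ if $b=1$, and of order $(1+x)e^{(b-1)x/2}$ if $b>1$.*

*(c) Let $G$ be Student's $t$ law with $q>2$ degrees of freedom, and suppose $x=\log(en\varepsilon^2\zeta^2)\ge1$. Then $\rho(\varepsilon,\zeta)\asymp\varepsilon\min(\zeta x^{1-q/2},x^{1-q})$.*

*Proof.* (a) For sufficiency, take $t_1=t_2\to\infty$ in the first case, and $t_1=0$, $t_2\to\infty$ in the second. Conversely, suppose $v(\infty)=\infty$ and $\rho=O(n^{-1/2})$. A nearly optimal $t_1$ must stay below some fixed $t$. The last two terms of (3) then sum to at least $\varepsilon\zeta\,G(|a|\ge t)$, and $G(|a|\ge t)>0$.

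(b) The cases $b<1$ and $x=0$ follow as in (a). Otherwise
$$
\min(\varepsilon\zeta e^{-x/2},\varepsilon e^{-x})=n^{-1/2}e^{(b-1)x/2}.
$$
Taking $t_1=x$, with the better of $t_2=x$ and $t_2\to\infty$, gives the upper bound. For the lower bound with $b>1$, the term $n^{-1/2}\{1+v(t_1)^{1/2}\}$ suffices if $t_1\ge x$. If $t_1<x$, one of the last two integrals in (3) covers a unit subinterval of $[x,x+2]$, and the display applies. For $b=1$, use $1+v(t)\asymp(1+t)^3$ and split at $x/2$ instead. When $t_1<x/2$, the last two terms sum to at least $cn^{-1/2}e^{x/4}$.

(c) Take $t_1=x/(2b)$, with the better of $t_2=t_1$ and $t_2\to\infty$. The variance term is then $O(\varepsilon\zeta e^{-x/4})$, which gives the upper bound. If $t_1\ge Cx$, the variance term is at least $c\varepsilon\zeta$. Otherwise one of the last two integrals covers $[Cx,2Cx)$ or $[2Cx,3Cx)$, which gives the lower bound. ∎

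Part (b) with $\zeta=\varepsilon$ gives the table in the introduction.

**Remark 1.** The lower bound $\rho(\varepsilon,\varepsilon)$ uses a correctly specified sparse baseline and a known constant $m_0$. It therefore applies whatever sparsity is assumed of an exposure model with an intercept. If $\int a^2e^{b|a|}dG=\infty$, no estimator, cross-fitted or not, is uniformly root-$n$ consistent once $s\log p/\sqrt n\to\infty$.

### 3.2 General machine learning modeling

Following Balakrishnan et al. (2023), we treat the two fits as given and assume only their accuracy. Let $\mathcal B(\tilde r,\tilde m)$ be the laws in $\mathcal P$ with $X\in[0,1]$, $\|\tilde r-r_0\|\le\varepsilon$ and $\|\tilde m-m_0\|\le\delta$. The upper bound below holds for any covariate space.

**Theorem 2.** *For $n^{-1/2}\le\varepsilon\le1$ and $0\le\delta\le1/\log n$,*
$$
\sup_{\tilde r,\tilde m}\mathcal R\{\mathcal B(\tilde r,\tilde m)\}\asymp\rho(\varepsilon,1)+\varepsilon\delta .
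$$

*Proof.* For the lower bound, apply Proposition 1 with $\zeta=1$, $s=2$ and $\log p\ge n$. Identify the support of $Q$ with a subset of $[0,1]$, and take $\tilde r=0$ and $\tilde m=\mu$.

For the upper bound, let $\tilde\beta\in[-b,b]$ minimize the absolute value of the first-half average of $IA\{Y-\operatorname{expit}(\beta A+\tilde r)\}$. This average is $O_p(\varepsilon)$ at $\beta_0$. With probability tending to one, its derivative is below $-c$ on $[-b,b]$. Hence $\tilde\beta-\beta_0=O_p(\varepsilon)$, and Lemma 2 applies with $B=0$. ∎

**Remark 2.** If $\int a^2e^{b|a|}dG=\infty$, the product rule for nuisance errors fails. Even with $\delta=0$, root-$n$ estimation requires $\varepsilon=O(n^{-1/2})$. For a standard Laplace $G$, $b>1$ and $\varepsilon=\delta=n^{-1/4}$, the optimal rate is $n^{-(b+3)/(4b+4)}\log n$. The case $\varepsilon=1$, $\delta=0$ bears on model double robustness, since $m_0$ is right and $r_0$ is unstructured. For a Student $t_q$ law $G$, the optimal rate is then only $(\log n)^{1-q}$.

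One could try to avoid the problem by also modeling $m_1(x)=E(A\mid Y=1,X=x)$, the alternative nuisance noted by Tan (2019). For symmetric $G$ this does not help.

**Proposition 3.** *Let $G$ be symmetric and $\delta=n^{-1/2}$. The lower bound $c\rho(\varepsilon,\zeta)$ of Proposition 1 still holds if $m_0$ and $m_1$ are both required to be constant in $x$ and within $n^{-1/2}$ of known values.*

*Proof.* For the term $n^{-1/2}$, take $z=0$ in Step 4 of that proof. When $D\ge K\nu$, replace $F$ and $f$ in Step 2 by
$$
F_\kappa=e^{\Delta(-a-T)_+}\{1+\kappa\eta(-a)\}F_0,\qquad1+\theta f=e^{-\Delta\ell(a)}\frac{1+\kappa\eta(a)}{1+\kappa\eta(-a)} .
$$
By (7) and Cauchy–Schwarz, the mean $\mu_\kappa$ of $F_\kappa$ satisfies $|\mu_\kappa-\mu|\le C(\Delta+|\kappa|)\nu$. Hence
$$
\int(a-\mu_\kappa)(1+\theta f)\,dF_\kappa=\kappa\int(a-\mu)e^{-\Delta\ell}\eta\,dF_0+O(\Delta+|\kappa|\nu).
$$
The integral on the right is at least $cD$, and $\nu\le D/K$. By the intermediate value theorem, the left side vanishes for some $|\kappa|\le C\tau^2\varepsilon$. For this $\kappa$ the estimates of Step 3 hold as before, $m_0\equiv\mu_\kappa$, and $|\mu_\kappa-\mu|\le n^{-1/2}$.

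By (4), the case law at any $x$ is a linear combination of $e^{\beta a}(1+\theta f)F_\kappa$ and $e^{\beta a}F_\kappa$. These are the reflections of $F_\kappa$ and $(1+\theta f)F_\kappa$, respectively. Both therefore have mean $-\mu_\kappa$, so $m_1\equiv-\mu_\kappa$. ∎

### 3.3 Efficiency

For bounded $G$, a known $m_0$ gives the rate $n^{-1/2}$ at every sparsity. We now show by example that leaving the ultra-sparse regime still has a cost.

Fix $|\beta^\circ|<b$ and put $\pi(a)=\operatorname{expit}(\beta^\circ a)$. Under $P^\circ$, let $A\sim G$, $P^\circ(Y=1\mid A)=\pi(A)$, and $X\sim Q$ independently. With $\mu$ the control mean of $P^\circ$, define
$$
V_{\rm dr}=\frac{\int(a-\mu)^2(1-\pi)/\pi\,dG}{\{\int(a-\mu)^2(1-\pi)\,dG\}^2},\qquad V_{\rm F}=\Big\{\min_t\int(a-t)^2\pi(1-\pi)\,dG\Big\}^{-1}.
$$
The first is the variance given by (2) at $P^\circ$, where Tan's optimal weight is constant. The second is the inverse Fisher information, which is the variance of the debiased lasso.

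Let $\mathcal N(\iota)$ be the laws in $\mathcal P$ that satisfy (S), have a constant but unknown $m_0$, and lie within total variation $\iota$ of $P^\circ$. For $z>0$, put
$$
\mathfrak p_n(\iota)=\inf_{\hat\beta}\sup_{P\in\mathcal N(\iota)}P(\sqrt n|\hat\beta-\beta_0|>z).
$$

**Theorem 3.** *Let $G$ have bounded support, let $2\le s\le p^{1/3}$, and let $\Phi$ be the standard normal distribution function.*

*(a) If $s\log p/\sqrt n\to\infty$, then $\liminf_n\mathfrak p_n(\iota)$ and $\limsup_n\mathfrak p_n(\iota)$ both tend to $2\Phi(-z/\sqrt{V_{\rm dr}})$ as $\iota\downarrow0$.*

*(b) If $s\log p/\sqrt n\to0$, then $\lim_{\iota\downarrow0}\limsup_n\mathfrak p_n(\iota)\le2\Phi(-z/\sqrt{V_{\rm F}})$.*

*(c) If $\beta^\circ\ne0$ and $G$ has at least four support points, then $V_{\rm dr}>V_{\rm F}$.*

The new part is the lower bound in (a). Part (b) adapts Javanmard and Montanari (2014), and Tan (2019) already noted that the two variances generally differ.

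*Proof.* (a) Let $f_0(a)=\kappa(a-\mu)/\pi(a)-a$, with $\kappa$ chosen so that $\int(a-\mu)f_0(1-\pi)dG=0$. For small $t$, put
$$
F_t=(1-t\pi f_0)\operatorname{expit}\{-(\beta^\circ+t)a\}\,G,
$$
and let $\mu_t$ be its mean. Put $f_t=f_0-z_ta$, where $z_t=O(t)$ solves $\int(a-\mu_t)f_t\,dF_t=0$. The family
$$
\bar P_t(y,da)\propto e^{y(\beta^\circ+t)a}(1+ytf_t)F_t(da)
$$
is smooth in $t$. Its score at $t=0$ is $(Y-\pi)(A+f_0)=\kappa(Y-\pi)(A-\mu)/\pi$, which has variance $1/V_{\rm dr}$.

For $t=t'/\sqrt n$ with $t'$ fixed, apply Lemma 1 with $\sigma=n^{-1/4}$ and $f=tf_t/\theta$. Then $h=O(n^{-1/2})$. The laws $P_S$ have slope $\beta^\circ+t$ and $m_0\equiv\mu_t$, and they eventually lie in $\mathcal N(\iota)$. Their $n$-sample mixture is within $o(1)$ of $(\bar P_t\otimes Q)^n$ in total variation.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) says that, in a family with Fisher information $1/V$, the supremum over finite sets of $t'$ of the limiting maximal risk under a bowl-shaped loss is at least the risk of $N(0,V)$. This gives the lower bound.

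For the upper bound, let $\bar A_0$ be the mean exposure of the sampled controls, and solve
$$
\sum_iY_ie^{-\beta(A_i-\bar A_0)}(A_i-\bar A_0)=0.
$$
This is (2) with constant working models. On $\mathcal N(\iota)$, the population equation vanishes at $(\beta_0,m_0)$. The summands are bounded and smooth, and the derivative in $\beta$ is bounded away from zero. The estimator is therefore uniformly asymptotically linear, with influence function
$$
\frac{\{Ye^{-\beta_0A}-(1-Y)E(Ye^{-\beta_0A})/E(1-Y)\}(A-m_0)}{E\{Ye^{-\beta_0A}(A-m_0)^2\}}.
$$
Its variance is continuous in the law of $(Y,A)$ under total variation, and equals $V_{\rm dr}$ at $P^\circ$.

(b) Take $t_0$ so large that $I\equiv1$. Compute the pilot of Theorem 1 on $n'=o(n)$ observations, with $K\to\infty$ and $K^3s\log p/n'=o(n^{-1/2})$. On the remaining observations, minimize $\mathbb P_n\{q^2\operatorname{expit}'(Z^\top\tilde\vartheta)\}$ subject to
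$$
\mathbb P_nq^4\le K,\qquad\|\mathbb P_n\{q\operatorname{expit}'(Z^\top\tilde\vartheta)Z\}-e_1\|_\infty\le K\lambda .
$$
With probability tending to one, $q=Z^\top H(\tilde\vartheta)^{-1}e_1$ is feasible. So the minimum is at most $e_1^\top H(\vartheta_0)^{-1}e_1+o_p(1)$. Write $\pi_P=P(Y=1\mid A,X)$. The expansion behind (10), with (9) at sample size $n'$, gives
$$
\tilde\beta+B-\beta_0=\mathbb P_n\{q(Y-\pi_P)\}+o_p(n^{-1/2}).
$$
The fourth moment constraint gives conditional asymptotic normality. After scaling by $\sqrt n$, the variance is at most $e_1^\top H(\vartheta_0)^{-1}e_1+o_p(1)$.

On $\mathcal N(\iota)$ we have $E_P|\pi_P-\pi|\le2\iota$. By Cauchy–Schwarz and (S), $H(\vartheta_0)$ is within $C\sqrt\iota$ of its value at $P^\circ$ in operator norm. The variance is thus at most $V_{\rm F}+C\sqrt\iota+o_p(1)$.

(c) For every $t$,
$$
\int(a-\mu)^2(1-\pi)\,dG=\int\frac{a-\mu}\pi\,(a-t)\,\pi(1-\pi)\,dG .
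$$
Cauchy–Schwarz gives $V_{\rm dr}\ge V_{\rm F}$. Equality forces $(a-\mu)e^{-\beta^\circ a}$ to agree with an affine function on the support of $G$. Its second derivative has only one zero, so Rolle's theorem allows at most three such points. ∎

**Remark 3.** Liu (2020) compares the doubly robust method with the debiased lasso through their assumptions. Theorem 3 compares their precision at $P^\circ$. Under the condition in (c), the debiased lasso has the smaller variance in the ultra-sparse regime. Beyond that regime, no estimator improves on the doubly robust variance in the local minimax sense.

## 4 Conclusion

Replacing the control law of the exposure by its mean has a cost, and (3) measures it. In the classes studied here, with $m_0$ known, the sparsity threshold $\sqrt n/\log p$ for root-$n$ estimation disappears if $\int a^2e^{b|a|}dG$ is finite. If the integral is infinite, the threshold cannot be raised at all. Beyond it, trimming followed by a sparse bias correction attains the optimal rate.

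The results have three limitations. Our estimators use $G$, $b$ and the nuisance accuracy to set their thresholds, and we have not studied adaptation. Theorem 3 treats only laws with irrelevant covariates and a constant exposure model. Finally, the lower bounds concern the information carried by the untruncated means. Selecting on $|A|<t_0$ preserves (1), so a correct model or an accurate learner for $E(A\mid Y=0,X,|A|<t_0)$ returns one to the bounded case. With a heavy-tailed exposure, that truncated mean is the more useful nuisance to model.
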